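# Polynomial and Exponential Sample Complexity of Testing Preferential Domains under Swap Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

How many pairwise comparisons reveal whether an election is close, in swap distance, to a structured domain? We show that the answer depends sharply on the domain. For the single peaked, single crossing, fixed-dimensional Euclidean, group separable, peak-pit, and best, medium and worst restricted domains, $\mathrm{poly}(1/\varepsilon)$ comparisons estimate the normalized distance within $\pm\varepsilon$, whatever the numbers of voters and alternatives. The same holds for the profiles in which every triple of alternatives is ranked in at most three ways. If four or five ways are allowed, then even distinguishing distance $0$ from distance at least $\varepsilon$ takes $2^{\Omega(1/\sqrt\varepsilon)}$ comparisons on large profiles. This lower bound holds for adaptive algorithms with two-sided error. It extends, for every fixed $k\ge3$, to the profiles in which no $k$ alternatives are ranked in all $k!$ ways. Sen's full value restricted domain lies between our positive and negative results and remains open.

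## 1 Introduction

| Domain | Task | Sample complexity |
|---|---|---|
| Single peaked (on a line or circle), single caved, single crossing, $d$-Euclidean for fixed $d$ | Estimate within $\pm\varepsilon$ | $\mathrm{poly}(1/\varepsilon)$ [Corollary 2] |
| Best restricted, worst restricted, peak-pit, $\mathcal T_3$, $\mathcal T_4^-$ | Estimate within $\pm\varepsilon$ | $\mathrm{poly}(1/\varepsilon)$ [Corollary 2] |
| Group separable, medium restricted | Estimate within $\pm\varepsilon$ | $\mathrm{poly}(1/\varepsilon)$ [Theorem 3] |
| $\mathcal T_4$, and $\mathcal F_k$ for fixed $k\ge3$ (including $\mathcal T_5$) | Distance $0$ vs. at least $\varepsilon$ | $2^{\Omega(1/\sqrt\varepsilon)}$ [Theorem 4] |

*Table 1: Worst-case numbers of comparisons for error probability $1/3$. Constants and exponents may depend on the domain.*

Domain restrictions such as single peakedness make majority voting transitive and many voting problems tractable. Observed preferences rarely satisfy them exactly, so one would like a small poll to measure how far an electorate is from a domain.

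Dey, Nath and Shakya [9] formulated this as a testing problem, with distance measured by deleting voters or alternatives. They showed that few comparisons separate a nearly structured profile from a uniformly random one. When the far profile is arbitrary, their bounds grow with the number $m$ of alternatives or the number $n$ of voters. They proposed the swap distance as a next step.

The swap distance counts the fraction of pairwise comparisons that must change, so one can hope for bounds that depend only on the accuracy $\varepsilon$. But general size-independent bounds in property testing are often enormous. The central question is therefore which domains need only *polynomially* many samples in $1/\varepsilon$.

**Example 1.** Let $\mathcal T_r$ consist of the profiles in which every triple of alternatives is ranked in at most $r$ ways. Every Condorcet domain lies in $\mathcal T_4$.

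Let $\mathcal T_4^-$ consist of the profiles in which no three alternatives $a,b,c$ show all four orders $abc,acb,bca,cba$. Any five orders of a triple include such a quadruple, so $\mathcal T_3\subseteq\mathcal T_4^-\subseteq\mathcal T_4$.

A set of alternatives is *free* if the profile ranks it in every possible way. Let $\mathcal F_k$ consist of the profiles with no free $k$-set. Thus $\mathcal F_3=\mathcal T_5$ excludes the free triples familiar from Arrow's theorem.

### 1.1 Our Contribution

(i) We give a sufficient condition, the existence of *polynomial covers*, under which a random subprofile of size $\mathrm{poly}(1/\varepsilon)$ is likely to have the same distance from the domain as the whole profile, up to $\varepsilon$ (Theorem 1). No assumption is made on the input profile.

(ii) We verify this condition for the domains in the first three rows of Table 1 (Theorems 2 and 3). They include seven of the eight classical domains studied in [7]. The eighth is value restriction, which we do not settle.

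(iii) We prove exponential lower bounds for $\mathcal T_4$ and for $\mathcal F_k$, for each fixed $k\ge3$ (Theorem 4). In particular, $\mathcal T_4^-$ and $\mathcal T_4$ differ by one permitted configuration on three alternatives, yet the first needs polynomially many comparisons and the second exponentially many.

We count comparisons rather than running time. The exponents of our polynomials are large and have not been optimized.

### 1.2 Related Work

Computing the swap distance exactly is NP-hard for the single peaked [10] and single crossing [17] domains. Faliszewski et al. [11] give parameterized algorithms for these domains and for group separability. Their algorithms read the whole profile.

Austin and Tao [5] prove that hereditary properties of colored directed hypergraphs are testable, without explicit bounds. For a single permutation, Klimošová and Král' [16] prove that hereditary properties are testable under swap distance. Fox and Wei obtain polynomial bounds for avoiding a fixed pattern (see [12]). A profile consists of arbitrarily many permutations, and Theorem 4 shows that finitely many forbidden configurations then no longer guarantee a polynomial bound.

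Theorem 1 belongs to the line of sampling theorems for dense constraint satisfaction [1]. Using bounded VC dimension to obtain polynomial removal lemmas goes back to Alon, Fischer and Newman [2]. The group separable case has a graph analogue in the polynomial testability of cographs [3]. Lemma 2 is closely related to the decomposition of symmetric Condorcet domains [8].

Our lower bound passes through chains of weak and strict comparisons of binary prefixes. Such chains appear in the recent counterexamples to polynomial removal for ordered binary matrices [19, 20]. Those constructions rely on row and column orders that cannot be edited. In a profile every comparison can be edited, so we need a different way to enforce the chain.

## 2 Preliminaries and Problem Formulation

A *profile* $P$ assigns a linear order $\succ_v$ on a set $A$ of $m\ge2$ alternatives to each voter $v$ in a set $V$ of size $n$. A *top set* of a preference is a set of its $t$ best alternatives, for some $t\ge0$. We write $P[U,Q]$ for the restriction of $P$ to a list $U$ of voters and a set $Q$ of alternatives.

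As in [9], a *domain* $\mathcal D$ is a collection of sets of preferences, and $P\in\mathcal D$ if one of these sets contains all the preferences of $P$. All our domains are *neutral* (closed under renaming alternatives) and *normal* (closed under deleting alternatives), and they contain the unanimous profiles. We use the following standard domains.

- A profile is *single peaked* (on a circle) if the alternatives can be placed on a line (circle) so that all top sets are intervals (arcs). Reversing the preferences of a single peaked profile gives a *single caved* profile.
- It is *single crossing* if the voters can be ordered so that each pair of alternatives changes its order at most once.
- It is *$d$-Euclidean* if voters and alternatives can be placed in $\mathbb R^d$ so that each voter ranks the alternatives by strictly increasing distance.
- It is *best*, *medium* or *worst restricted* if every triple has a member that is never first, never second or never third within the triple, respectively. It is *peak-pit* if each triple has a never-first or a never-third member. It is *value restricted* if each triple satisfies one of the three conditions.
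- It is *group separable* if there is a binary tree with leaf set $A$ such that each preference is obtained by choosing an order of the two children at every internal node [15].

For profiles $P,P'$ on the same voters and alternatives, let $d(P,P')$ be the fraction of the $n\binom m2$ pairs $(v,\{a,b\})$ on which they disagree. This is the normalized swap distance. Put $d(P,\mathcal D)=\min_{P'\in\mathcal D}d(P,P')$.

> **Problem 1** ($(\varepsilon,\varepsilon',\delta,\mathcal D)$ – Swap Distance Test). Let $0\le\varepsilon<\varepsilon'$. The input profile $P$ satisfies either (i) $d(P,\mathcal D)\le\varepsilon$ or (ii) $d(P,\mathcal D)\ge\varepsilon'$. Decide which, with error probability at most $\delta$.

### 2.1 Content, Dimension and Entropy of a Domain

The *content* [9] is defined so that $\mathrm{con}_{\mathcal D}(s)\,s!$ is the largest number of distinct preferences in a profile of $\mathcal D$ on $s$ alternatives. Thus $\mathcal F_k$ is the largest normal domain with $\mathrm{con}(k)<1$.

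A profile *shatters* $S\subseteq A$ if every subset of $S$ is the intersection of $S$ with a top set of some voter. The *dimension* of $\mathcal D$ is the supremum of the sizes of the sets shattered by its profiles.

The *entropy* $H_{\mathcal D}(s)$ is the logarithm of the number of inclusion-maximal sets of preferences on $[s]=\{1,\dots,s\}$ that form a profile of $\mathcal D$.

We call $\mathcal D$ *clone closed* if, for every $P\in\mathcal D$ and every alternative $a$, there is a way to insert a new alternative next to $a$ in every preference so that the result is in $\mathcal D$. Different voters may place it on different sides of $a$.

### 2.2 Sampling Model and Sample Complexity

We use the model of [9]. An algorithm draws voters uniformly with replacement and asks them to compare pairs of alternatives. Its *sample complexity* is the number of comparisons. Our lower bound holds even if the algorithm may choose the voters.

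### 2.3 Standard Tools

**Fact 1 (Hoeffding).** The average of $\ell$ independent $[0,1]$-valued variables exceeds its mean by $\eta$ with probability at most $e^{-2\ell\eta^2}$. The same holds for the lower tail.

**Fact 2 ([18, Chapter 3 and Lemma 9.1]).** Let $a_1,\dots,a_q$ be i.i.d. and let $\xi_1,\dots,\xi_q$ be independent uniform signs. For a class $F$ of bounded functions put $R(F)=\mathbb E\sup_{f\in F}\frac1q\sum_i\xi_if(a_i)$. Then
$$\mathbb E\sup_{f\in F}\Big(\tfrac1q\sum_i f(a_i)-\mathbb Ef\Big)\le2R(F),\qquad R\big(\{\max_jf_j:f_j\in F_j\}\big)\le\sum_jR(F_j).$$

**Fact 3 (Assouad [4], Haussler [14]).** The dual of a set system of VC dimension $d$ has VC dimension less than $2^{d+1}$. In a set system of VC dimension at most $D$ on a finite ground set, any subfamily whose pairwise symmetric differences have density at least $\gamma$ has at most $e(D+1)(2e/\gamma)^D$ members.

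**Fact 4 (Gallai [13]).** Suppose the edges of a complete graph on at least two vertices are colored so that no triangle has three different colors. Then the vertices can be partitioned into at least two parts so that each pair of parts is joined in a single color, and at most two colors occur between parts.

## 3 Results

We first reduce distance estimation to a structural property of the profiles inside the domain. We then establish that property for two classes of domains, and finally prove the lower bound.

### 3.1 From Covers to Testers

A *template* consists of labels $1,\dots,s$, disjoint nonempty finite sets $\Sigma_1,\dots,\Sigma_s$ of *slots*, and a nonempty set $B$ of linear orders on all the slots. An *arrangement* in the template chooses

- a label $\lambda(a)$ for each alternative, common to all voters;
- for each voter $v$, an order $\sigma_v\in B$ and a slot $\phi_v(a)\in\Sigma_{\lambda(a)}$ for each alternative $a$.

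The arrangement *predicts* $a\succ_vb$ if $\lambda(a)\ne\lambda(b)$ and $\sigma_v$ ranks $\phi_v(a)$ above $\phi_v(b)$. Its *cost* on $P$ is the fraction of pairs $(v,\{a,b\})$ with a wrong prediction or no prediction.

A template is *sound* for $\mathcal D$ if, for every arrangement of any voters and alternatives, some profile of $\mathcal D$ satisfies all its predictions. A finite family $\mathcal C$ of sound templates is an *$\eta$-cover* if every profile of $\mathcal D$ has an arrangement of cost at most $\eta$ in one of them. We say that $\mathcal D$ has *polynomial covers* if, for every $\eta\in(0,1/2]$, it has an $\eta$-cover in which both $\ln|\mathcal C|$ and the number of labels are $\mathrm{poly}(1/\eta)$.

> **Algorithm 1** (Distance estimator)
>
> **Input:** Oracle access to $P$, and the parameters of an $\eta$-cover $\mathcal C$ with at most $s$ labels per template.
> 1. Set $q=\lceil900s^3/\eta^3\rceil$ and $\ell=\lceil\eta^{-2}(\ln|\mathcal C|+q\ln s+5)\rceil$.
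> 2. Choose a uniformly random set $Q$ of $\min(q,m)$ alternatives.
> 3. Draw a list $U$ of $\ell$ voters, and learn $P[U,Q]$ by sorting.
> 4. Return $d(P[U,Q],\mathcal D)$.

The sample has too many labelings for a union bound over them. The next lemma extends all of them to $A$ at once. Fix maps $\beta_v:A\to[L]$ for $v\in V$. For $S\subseteq A$ and $\lambda:S\to[s]$, let $\mu_v^{S,\lambda}$ be the distribution of $(\beta_v(a),\lambda(a))$ for uniform $a\in S$.

**Lemma 1.** *Let $Q$ be a uniformly random $q$-subset of $A$. With probability at least $0.9$, every $\lambda:Q\to[s]$ admits a $\lambda':A\to[s]$ with*
$$\mathbb E_v\|\mu_v^{Q,\lambda}-\mu_v^{A,\lambda'}\|_1\le21s\sqrt{Ls/q}.$$

*Proof.* Give $\mathbb R^{V\times[L]\times[s]}$ the Euclidean norm $\|w\|^2=\mathbb E_v\sum_{i,j}w(v,i,j)^2$. Let $e_{a,j}$ be the indicator vector of $\{(v,\beta_v(a),j):v\in V\}$, which has norm $1$. The vector $\mu^{S,\lambda}=(\mu^{S,\lambda}_v)_v$ is the average of $e_{a,\lambda(a)}$ over $a\in S$. Define
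$$f_w(a)=\max_j\langle w,e_{a,j}\rangle,\qquad\Delta=\sup_{\|w\|\le1}\big(\mathbb E_{a\in Q}f_w(a)-\mathbb E_{a\in A}f_w(a)\big)\ge0.$$

First suppose that $Q$ is drawn with replacement. For each $j$, the class $\{a\mapsto\langle w,e_{a,j}\rangle:\|w\|\le1\}$ has $R=\mathbb E\|\frac1q\sum_i\xi_ie_{a_i,j}\|\le q^{-1/2}$. By Fact 2, $\mathbb E\Delta\le2s/\sqrt q$.

This bound also holds without replacement. Complete the set of distinct draws to a $q$-set uniformly at random. The resulting set is uniform, and conditionally on it the expected empirical distribution of the draws is uniform on it. Since $\Delta$ is convex in the empirical distribution, Jensen's inequality applies. By Markov's inequality, $\Delta\le20s/\sqrt q$ with probability at least $0.9$.

Let $K$ be the convex hull of all vectors $\mu^{A,\lambda'}$. Then $\max_{\kappa\in K}\langle w,\kappa\rangle=\mathbb E_{a\in A}f_w(a)$, while $\langle w,\mu^{Q,\lambda}\rangle\le\mathbb E_{a\in Q}f_w(a)$. By the separation theorem, every $\mu^{Q,\lambda}$ is within $\Delta$ of some $\kappa\in K$.

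Write $\kappa=\frac1m\sum_{a,j}p_{a,j}e_{a,j}$, where each $(p_{a,j})_j$ is a probability vector. Drawing the labels $\lambda'(a)$ independently from these vectors gives $\mathbb E\|\mu^{A,\lambda'}-\kappa\|^2\le1/m\le1/q$. Hence some $\lambda'$ has $\|\mu^{Q,\lambda}-\mu^{A,\lambda'}\|\le21s/\sqrt q$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Theorem 1.** *Let $\mathcal C$ be an $\eta$-cover of $\mathcal D$, where $\eta\le1/2$. For every profile $P$, Algorithm 1 makes $O(\ell q\log q)$ comparisons, and with probability at least $2/3$ its output is within $5\eta$ of $d(P,\mathcal D)$.*

*Proof.* The comparison count is that of merge sort. We bound the two directions of error separately.

**The output is not too large.** Let $P^*\in\mathcal D$ be closest to $P$. Let $f(e)$ be the fraction of voters for whom $P$ and $P^*$ disagree on the pair $e$, and let $W$ be the average of $f$ over the pairs in $Q$. Then $\mathbb EW=d(P,\mathcal D)$.

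If $Q=A$, then $W$ is constant. Otherwise two independent random pairs in $Q$ intersect with probability at most $4/q$. They are no more likely to be disjoint than two independent random pairs in $A$, and conditionally on being disjoint they have the same distribution. Hence $\mathbb EW^2\le4/q+(\mathbb EW)^2$.

By Chebyshev's inequality and Fact 1, $d(P[U,Q],P^*[U,Q])\le d(P,\mathcal D)+2\eta$ except with probability $0.01+e^{-10}$. This bounds the output, because $P^*[U,Q]\in\mathcal D$.

**The output is not too small.** For a profile $R$, let $\Phi(R)$ be the least cost of an arrangement in a template of $\mathcal C$. Soundness and the covering property give, respectively,
$$d(R,\mathcal D)\le\Phi(R)\le d(R,\mathcal D)+\eta.\tag{1}$$
For a template $\tau$ and a labeling $\lambda$ of $S\subseteq A$, let $c_v(\tau,S,\lambda)\in[0,1]$ be the least cost for the single voter $v$ on $S$. Then $\Phi(P[V,S])=\min_{\tau,\lambda}\mathbb E_vc_v(\tau,S,\lambda)$.

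Given $Q$, there are at most $|\mathcal C|s^q$ pairs $(\tau,\lambda)$. By Fact 1 and a union bound, except with probability $e^{-10}$,
$$\Phi(P[V,Q])\le\Phi(P[U,Q])+\eta.\tag{2}$$
It remains to show that, with probability at least $0.9$,
$$\Phi(P)\le\Phi(P[V,Q])+3\eta.\tag{3}$$

We may assume $m>q$. Put $L=\lceil1/\eta\rceil$ and cut each preference into $L$ consecutive buckets of size at most $\lceil m/L\rceil$. Let $\beta_v(a)$ be the bucket of $a$, numbered from the top.

For a distribution $\mu$ on bucket–label pairs, draw $(i,j)$ and $(i',j')$ independently from $\mu$. Given $\sigma\in B$ and slots $\psi(i,j)\in\Sigma_j$, call the draw *bad* if $i\ne i'$ and either $j=j'$ or $\sigma$ orders $\psi(i,j),\psi(i',j')$ contrary to the order of the buckets. Let $g_\tau(\mu)$ be the least probability of a bad draw over all $\sigma$ and $\psi$. We have three inequalities.

- $|g_\tau(\mu)-g_\tau(\mu')|\le\|\mu-\mu'\|_1$, since only two draws are made.
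- $g_\tau(\mu_v^{Q,\lambda})\le c_v(\tau,Q,\lambda)$. Take optimal $\sigma_v$ and $\phi_v$. Independently for each occupied $(i,j)$, set $\psi(i,j)=\phi_v(a)$ for a uniform $a\in Q$ with that bucket and label. The expected probability of a bad draw is the number of ordered pairs in different buckets that contribute to the cost, divided by $q^2$.
- $c_v(\tau,A,\lambda')\le g_\tau(\mu_v^{A,\lambda'})+1/L+1/m$. Set $\phi_v(a)=\psi(\beta_v(a),\lambda'(a))$. At most a $1/L$ fraction of pairs share a bucket, and normalizing by $m(m-1)$ instead of $m^2$ adds at most $1/m$.

Take $(\tau,\lambda)$ optimal for $P[V,Q]$. On the event of Lemma 1, there is a $\lambda'$ whose average $\ell_1$ error is at most $21s\sqrt{Ls/q}\le\eta$. If $\tau$ has fewer than $s$ labels, send the surplus labels of $\lambda'$ to label $1$, which does not increase the error. The three inequalities now give (3).

By (1), (2) and (3), $d(P,\mathcal D)\le d(P[U,Q],\mathcal D)+5\eta$. The failure probabilities sum to less than $1/3$. ∎

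Taking the median of independent runs gives the first two parts of the following corollary. Taking $\eta=\varepsilon/6$ gives the third.

**Corollary 1.** *Let $\mathcal D$ have polynomial covers, and let $0<\delta\le1/3$.*

1. *$d(P,\mathcal D)$ can be estimated within $\pm\varepsilon$, with error probability $\delta$, using $\mathrm{poly}(1/\varepsilon)\log(1/\delta)$ comparisons.*
2. *Problem 1 has sample complexity $\mathrm{poly}(1/(\varepsilon'-\varepsilon))\log(1/\delta)$.*
3. *If $d(P,\mathcal D)\ge\varepsilon$, a random subprofile of size $\mathrm{poly}(1/\varepsilon)$ lies outside $\mathcal D$ with probability at least $2/3$.*

### 3.2 Domains of Bounded Dimension

When the dimension is bounded, every alternative is ranked nearly like one of a few representatives.

**Theorem 2.** *Every clone closed domain with finite dimension and polynomially bounded entropy has polynomial covers.*

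*Proof.* Let $d$ be the dimension. Put $D=2^{d+1}$, $\gamma=\eta/16$ and $s=\lfloor e(D+1)(2e/\gamma)^D\rfloor$. For each $s'\le s$ and each maximal set $B$ counted by $H_{\mathcal D}(s')$, take the template with $s'$ labels, one slot per label, and order set $B$. The logarithm of the number of templates is $\mathrm{poly}(1/\eta)$.

These templates are sound. Given an arrangement, the profile $(\sigma_v)_v$ on the labels is in $\mathcal D$. Delete the unused labels, clone each remaining label $j$ into a contiguous block of size $|\lambda^{-1}(j)|$, and rename.

Now let $P\in\mathcal D$, and let $r_v(a)\in[m]$ be the position of $a$ in $\succ_v$. The sets
$$S_a=\{(v,t)\in V\times[m]:r_v(a)\le t\}$$
form the dual of the system of top sets. The density of $S_a\triangle S_b$ is $\mathbb E_v|r_v(a)-r_v(b)|/m$. Choose a maximal set of alternatives at pairwise distance at least $\gamma$ in this metric. By Fact 3 it has at most $s$ members.

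Label each $a$ by a chosen representative $p(a)$ within distance $\gamma$. Let $\sigma_v$ be the restriction of $\succ_v$ to the representatives. By normality, this is an arrangement in one of our templates.

Put $\delta_v(a)=|r_v(a)-r_v(p(a))|$. If the pair $\{a,b\}$ contributes to the cost for $v$, then
$$|r_v(a)-r_v(b)|\le\delta_v(a)+\delta_v(b).$$
Charge the pair to a member with the larger $\delta_v$. Each $a$ is charged at most $4\delta_v(a)$ times, and $\mathbb E_v\delta_v(a)\le\gamma m$. The cost is therefore at most $4\gamma m^2/\binom m2\le16\gamma=\eta$. ∎

**Corollary 2.** *The following domains have polynomial covers: single peaked on a line or on a circle, single caved, single crossing, $d$-Euclidean for fixed $d$, best restricted, worst restricted, peak-pit, $\mathcal T_3$ and $\mathcal T_4^-$.*

*Proof.* We check the hypotheses of Theorem 2.

**Single peaked and single caved domains.** There are at most $s!$ axes, and intervals or arcs cannot shatter four points. To clone $a$, put the clone beside it on the axis. At the step where a voter's top set acquires $a$, it acquires both, in an order that keeps it connected. The single caved case follows by reversal.

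**Single crossing and Euclidean domains.** Put $N(s)=\mathrm{con}(s)s!$. For single crossing profiles, $N(s)\le\binom s2+1$. For Euclidean profiles, $N(s)=O(s^{2d})$, by counting the cells cut out by the bisectors. In both cases $H(s)\le N(s)\ln(s!+1)$ is polynomial. Shattering $t$ alternatives requires $2^t\le(t+1)N(t)$, so the dimension is finite. For single crossing profiles, place the clone directly below $a$ everywhere. For Euclidean profiles, place it at a generic point sufficiently near $a$.

**Domains defined on triples.** For $s\ge3$, a maximal set of preferences is determined by the orders it induces on each triple, so $H(s)=O(s^3)$. Placing a clone directly below $a$ everywhere preserves each of the five domains. In a shattered triple, every member is sometimes first and sometimes last. Thus peak-pit profiles, which include the best and worst restricted ones, have dimension at most $2$.

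It remains to bound the dimension of $\mathcal T_4^-\supseteq\mathcal T_3$. Suppose a sufficiently large set is shattered, and order it arbitrarily. For each $34$-subset, fix a preference that ranks its first, third, fifth, … members above its other members. Color the subset by the permutation of $[34]$ that this preference induces. Ramsey's theorem gives a monochromatic set $G$ of size $139$.

Two applications of the Erdős–Szekeres theorem give $i_1<i_2<i_3$ in $[17]$ such that the common permutation is monotone on $\{2i_t-1\}_t$ and monotone on $\{2i_t\}_t$. Choose $a_1<a_2<a_3$ in $G$ with $34$ members of $G$ in each of the four gaps they leave. For any $S\subseteq\{a_1,a_2,a_3\}$, some $34$-subset of $G$ has $a_t$ in position $2i_t-1$ if $a_t\in S$, and in position $2i_t$ otherwise.

Hence some voter ranks $S$ above its complement, with each of the two parts monotone in a direction independent of $S$. If the two directions differ, we obtain the quadruple forbidden in $\mathcal T_4^-$. If they agree, we obtain five orders. Either way the profile is outside $\mathcal T_4^-$. ∎

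### 3.3 Group Separable and Medium Restricted Domains

These domains have infinite dimension. Along a long path in a tree, each voter can independently send each leaf upwards or downwards. We handle such paths with labels that have two slots.

A *tree profile* is given by a rooted tree with leaf set $A$. Each internal node has at least two children and two designated orders of them, possibly equal. At every node, each voter picks one of these orders or its reverse. The group separable profiles are the tree profiles with binary trees.

**Lemma 2.** *A profile is medium restricted if and only if it is a tree profile.*

*Proof.* In a tree profile, consider the lowest common ancestor of a triple. If two members lie under the same child, the third is never between them. Otherwise the triple has at most two orders up to reversal, so some member is never in the middle.

Conversely, take a medium restricted profile. Let $F_{ab}=\{v:a\succ_vb\}$, and color $\{a,b\}$ by the unordered partition $\{F_{ab},F_{ba}\}$. If $a$ is never between $b$ and $c$, then $F_{ab}=F_{ac}$. So no triangle has three colors, and Fact 4 applies. Note also that if $\{c,a\}$ and $\{c,a'\}$ have the same color, then $c$ is between $a$ and $a'$ for all voters or for none.

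Split each part of the Gallai partition into maximal runs of consecutive alternatives in the first voter's preference. We claim that, for a run $R$ and $c\notin R$, the set $F_{ca}$ is the same for all $a\in R$ and comes from one of the two Gallai colors.

- If $c$ is in another part, this follows from the preceding observation.
- Otherwise some $b$ from another part lies between $c$ and $R$ for the first voter, hence for all voters. Then $F_{ca}=F_{ba}$, and the first case applies.

Thus the runs are contiguous for every voter. Their order is determined by the voter's side in each of two partitions of $V$, and changing both sides reverses it. So the runs have at most two orders up to reversal. Make them the children of the root and recurse. ∎

**Theorem 3.** *The group separable and medium restricted domains have polynomial covers.*

*Proof.* Our templates are trees of the above kind whose leaves are labels, with one addition. A node with two children may designate a leaf child as *flexible*. That label has two slots, immediately before and immediately after all the slots under its sibling. Every other label has one slot. The choices at the remaining nodes generate $B$. For group separability we allow only binary trees. There are $2^{O(s\log s)}$ templates with at most $s$ labels.

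For soundness, take an arrangement. Replace each node with a flexible label by a path of binary nodes, one for each alternative with that label. Replace each other leaf by any binary tree on its alternatives. After removing empty subtrees and suppressing nodes with one child, we obtain a tree on which all the predictions can be realized. It is binary if the template is.

Now take a tree profile. If $m\le1/\eta$, its own tree is a template of cost $0$. Assume $m>1/\eta$.

The *size* of a node is the fraction of leaves below it. A node is *heavy* if its size exceeds $\eta$. A non-heavy child of a heavy node is a *pendant*, and the pendants partition $A$. A heavy node is *ordinary* if it has exactly one heavy child and its pendants have total size at most $\eta$. The other heavy nodes are *special*.

There are at most $1/\eta$ special nodes of each of three kinds: those with no heavy child, those with at least two, and those whose pendants have total size above $\eta$.

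**Ordinary nodes.** They form at most $3/\eta$ maximal paths, since each path ends just above a special node. Cut these paths greedily into at most $4/\eta$ segments, each with total pendant size at most $2\eta$. Replace each segment by one node, whose flexible label is given to all the alternatives in the segment's pendants. Each voter ranks each of these alternatives above or below the entire subtree under the segment, and we choose its slot accordingly.

**Special nodes.** In each of the two designated orders, cut the stretches of consecutive pendants greedily into pieces of size at most $2\eta$. Over all special nodes, this creates $O(1/\eta)$ pieces. Give two pendants the same label if they share a piece in both orders. Keep one pendant per label, together with the heavy children, to define the template's two orders at this node. Suppress the node if only one child remains. Each voter keeps her original choice at the node.

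The template has $O(1/\eta^2)$ labels, and it is binary if the original tree is. A pair of alternatives is predicted correctly unless its members share a segment or a piece, so the cost is at most $4\eta$. Replacing $\eta$ by $\eta/4$ completes the proof. ∎

### 3.4 Domains That Need Exponentially Many Comparisons

**Theorem 4.** *Let $\mathcal D$ be $\mathcal T_4$, or $\mathcal F_k$ for a fixed $k\ge3$. There is a constant $c>0$ such that, for every sufficiently small $\varepsilon$, there are arbitrarily large $n$ and $m$ for which every $(0,\varepsilon,1/3,\mathcal D)$ – Swap Distance Tester makes at least $2^{c/\sqrt\varepsilon}$ comparisons in the worst case.*

The alternatives in two groups $X$ and $Y$ will carry hidden $h$-bit types. If no type occurs in both groups, the profile is in $\mathcal D$. If all types occur equally often in both, it is $\Omega(1/h^2)$-far from $\mathcal D$. An algorithm cannot tell these cases apart until it meets the same type twice.

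**The alternatives.** Fix $h\ge1$ and a multiple $N$ of $4h2^h$. Take three groups $X,Y,Z$ of $N$ alternatives each. Each $a\in X\cup Y$ has a type $t(a)\in\{0,1\}^h$. The *default order* of $X$ is by lexicographically decreasing type, with ties broken by a fixed numbering. The same holds for $Y$.

The group $Z$ of *separators* consists of $4h$ equal blocks $Z_j,Z'_j$ for $j\in[2h]$, each with a fixed internal order. The blocks $Z_j,Z'_j$ belong to *step* $j$, and are *odd* or *even* according to $j$. The default order of $Z$ lists the even steps and then the odd steps, with $Z_j$ immediately before $Z'_j$.

**The merges.** For $0\le j\le2h$, let $M_j$ merge the default orders of $X$ and $Y$, placing $x\in X$ above $y\in Y$ exactly when
$$t(x)_{\le j}\ge t(y)_{\le j}\quad(j\le h),\qquad\qquad t(x)_{\le 2h-j}>t(y)_{\le 2h-j}\quad(j>h).$$
Here $t_{\le i}$ is the prefix of length $i$. Each $M_j$ is a linear order: it sorts by a prefix and breaks ties in favor of one group. We have $M_0=XY$ and $M_{2h}=YX$.

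For $j\in[2h]$ define $X_j\subseteq X$ and $Y_j\subseteq Y$ as follows.

- If $j\le h$, put $i=j$, $X_j=\{x:t(x)_i=1\}$ and $Y_j=\{y:t(y)_i=0\}$.
- If $j>h$, put $i=2h+1-j$, $X_j=\{x:t(x)_i=0\}$ and $Y_j=\{y:t(y)_i=1\}$.

These sets have two properties.

**(A)** If $t(x)=t(y)$, then for every $j$ we have $x\in X_j$ or $y\in Y_j$.

**(B)** If $t(x)\ne t(y)$, and $x\in X_j$ or $y\in Y_j$, then $M_{j-1}$ and $M_j$ agree on $\{x,y\}$.

Property (A) is immediate. For (B), the two merges can disagree only if the types agree on their first $i-1$ bits, and their $i$-th bits are $(0,1)$ when $j\le h$ or $(1,0)$ when $j>h$. In both cases $x\notin X_j$ and $y\notin Y_j$. For $j=h+1$ this uses that weak and strict comparison agree on distinct types.

**The base preferences.** Each base preference has a *core*. The even separators outside the core come before it, and the odd separators outside the core come after it, both in default order. We call this a separator's *home side*. The $6h+3$ cores are listed below. Sets appear in default order, and a bar denotes reversal.
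$$\begin{aligned}
u^+&:\ X\ Y, \qquad\qquad u^-:\ Y\ X,\\
v_j&:\ Z_o\,Z'_o\ \ M_j\ \ Z_e\,Z'_e &&(0\le j\le2h),\\
w_j&:\ X_j\ \ Z_j\ \ \overline{X\setminus X_j}\ \ Y &&(1\le j\le2h),\\
w'_j&:\ X\ \ (Y\setminus Y_j)\ \ Z'_j\ \ \overline{Y_j}&&(1\le j\le2h).
\end{aligned}$$
In $v_j$, the indices $o$ and $e$ are the odd and even members of $\{j,j+1\}$. Blocks with index $0$ or $2h+1$ are empty. Thus a separator of step $j$ leaves home in exactly three preferences. It is on the opposite side of $X\cup Y$ in $v_{j-1}$ and $v_j$, and it enters the core in one of $w_j,w'_j$, which we call its *own* preference.

**Lemma 3.** *If no type occurs in both $X$ and $Y$, the base preferences rank every triple in at most four ways.*

*Proof.* We distinguish cases by the number of separators in the triple.

**Case I – no separator.** On $X$, every preference lists a subset in default order and then its complement in reverse. So the default-first member of a triple in $X$ is never in the middle. The same holds for $Y$.

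In a triple $\{x,x',y\}$, the pair $x,x'$ is reversed only when $y$ is last, which allows at most $3+1$ orders. In a triple $\{x,y,y'\}$, the pair $y,y'$ is reversed only when $x$ is first.

**Case II – one separator $z$, of step $j$.** The preferences with $z$ at home give at most two orders, and its own preference gives one. So it suffices that $v_{j-1}$ and $v_j$ agree on the other two alternatives. This holds if both lie in $X$ or both lie in $Y$.

Suppose they are $x\in X$ and $y\in Y$. If $z$ is never between them, there are at most four orders anyway. Otherwise $z$ is between them in its own preference. This requires $x\in X_j$ or $y\in Y_j$, and (B) applies.

**Case III – two separators of the same step $j$.** If two members of the triple lie in one block, they are unanimously ordered, which leaves at most three orders. Otherwise the third member is outside $Z_j\cup Z'_j$. This union is contiguous and in default order except in $w_j$ and $w'_j$, so there are at most $2+2$ orders.

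**Case IV – at least two separators, all of different steps.** A core contains separators of at most one odd step and at most one even step.

- Three odd separators have at most three orders, since at most one of them moves to the front.
- If the triple has exactly two odd separators, one of them is always at home. So the third member is never last.
- The cases with two or three even separators are symmetric.
- Finally, take an odd separator $z$, an even separator $z'$ and $a\in X\cup Y$. Then $z$ is above $z'$ only in the order $z\,a\,z'$, so there are at most $3+1$ orders. ∎

**The hard profile.** For $\mathcal T_4$ we use only the base preferences, and we set $k=3$ in the estimates below.

For $\mathcal F_k$, add groups $C_1,\dots,C_{k-3}$ of $N$ alternatives each, with fixed default orders. Append them, in this order, to every base preference. Then add *extra* preferences that list the $k$ groups as contiguous blocks, each in default order. We take every order of the groups, except that among the six orders ending in $C_1\cdots C_{k-3}$ we take only $Y\,Z\,X\,C_1\cdots C_{k-3}$. For $k=3$, the only extra preference is $YZX$.

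Let $p\le6h+3+k!$ be the number of listed preferences, and give each of them $n_0$ voters, for any $n_0\ge1$. Call the resulting profile $P_t$. It has $m=kN$ and $n=pn_0$.

**Lemma 4.** *If no type occurs in both $X$ and $Y$, then $P_t\in\mathcal D$.*

*Proof.* For $\mathcal T_4$ this is Lemma 3. For $\mathcal F_k$, the base preferences still give at most four orders per triple, because the new groups always come last in a fixed order.

Consider a triple $\{a,a',b\}$ in which $a$ precedes $a'$ in the default order of one group. If $b$ is in that group too, the extra preferences repeat the order in $u^+$. Otherwise they add only $aa'b$ and $baa'$, and one of these already occurs in a base preference. Indeed it occurs in $u^+$, unless $a$ is an even separator, $a'$ is an odd separator and $b\in X\cup Y$. In that case $aa'b$ occurs in one of the two preferences $v_j$ with $a'$ in the core, since $a$ is in the core of at most one of them. Hence the triple is not free.

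A free $k$-set must therefore have one member from each group, say $x,y,z,c_1,\dots,c_{k-3}$. Of its six orders ending in $c_1\cdots c_{k-3}$, the base preferences supply at most four and the extra preferences supply one. So it is not free either. ∎

**Lemma 5.** *If every type occurs $N/2^h$ times in each of $X$ and $Y$, then $d(P_t,\mathcal D)\ge1/(3k^2ph)$.*

*Proof.* Let $P'$ be any profile with $\theta=d(P_t,P')<1/(3k^2ph)$. We show that $P'\notin\mathcal D$. Let $I_v$ be the number of pairs reversed for voter $v$, so that $\sum_vI_v\le\theta pn_0k^2N^2/2$.

Choose $\rho\in[N]$ uniformly, and select the $\rho$-th members $x$ of $X$ and $y$ of $Y$ in default order. They have the same type. Independently and uniformly, select one alternative from each separator block, one from each $C_i$, and one voter for each listed preference. We exclude two events.

*First event: a selected voter has reversed a pair of selected alternatives, other than $\{x,y\}$, that contains at most one separator.* A given voter and a given such pair are selected with probability at most $4h/(n_0N^2)$. So this event has probability at most $2k^2ph\theta$.

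*Second event: $\{x,y\}$ is reversed for the selected voter of $u^+$, $u^-$, $v_0$, $v_{2h}$ or an extra preference.* In these preferences $x$ and $y$ are at least $N$ positions apart. If they are reversed, every alternative between them is reversed with one of them. So at least $N$ reversed pairs contain $x$ or $y$. For a fixed voter $v$, the expected number of reversed pairs containing $x$ or $y$ is at most $2I_v/N$. By Markov's inequality, this event has probability at most $\sum_v2I_v/(n_0N^2)\le k^2p\theta$.

The two bounds sum to less than $1$, so we can fix a selection that avoids both events.

In $P'$, the selected voter of $v_0$ prefers $x$ to $y$, and that of $v_{2h}$ prefers $y$ to $x$. Hence the selected voters of $v_{j-1}$ and $v_j$ disagree on $\{x,y\}$ for some $j$. If $x\in X_j$, let $z$ be the selected member of $Z_j$. Otherwise $y\in Y_j$ by (A), and we take $z$ from $Z'_j$. The triple $\{x,y,z\}$ now has five orders in $P'$:

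- the voters of $u^+$ and $u^-$ give both orders with $z$ on its home side;
- the voters of $v_{j-1}$ and $v_j$ give both orders with $z$ on the opposite side;
- the voter of $z$'s own preference gives $xzy$.

This proves the claim for $\mathcal T_4$. For $\mathcal F_k$, these five voters still rank the selected $c_1,\dots,c_{k-3}$ last and in order. The selected voters of the extra preferences supply all the other orders of $\{x,y,z,c_1,\dots,c_{k-3}\}$. This set is free, so $P'\notin\mathcal F_k$. ∎

*Proof of Theorem 4.* Let $h$ be the largest integer with $3k^2(6h+3+k!)h\le1/\varepsilon$, so that $h=\Omega(1/\sqrt\varepsilon)$. Put $r=N/2^h$. Partition $X\cup Y$ uniformly at random into $2^h$ cells of size $2r$, in one of two ways.

- **Yes instances:** every cell lies inside $X$ or inside $Y$.
- **No instances:** every cell has $r$ members in each of $X$ and $Y$.

Assign the $2^h$ types to the cells by a uniformly random bijection. By Lemmas 4 and 5, yes instances lie in $\mathcal D$ and no instances are at distance at least $\varepsilon$ from it.

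Consider an algorithm that makes at most $T$ comparisons. Give it everything except the types, and reveal the type of each member of $X\cup Y$ when it is first queried. This information determines all the answers.

In an *ideal run*, each newly queried member of $X\cup Y$ receives a uniformly random unused type. Draw the partition independently of this run. A real run can assign types to cells as they are met, so it can be coupled to agree with the ideal run unless two queried alternatives share a cell.

Under either distribution, two given alternatives share a cell with probability at most $2^{1-h}$. The coupling therefore fails with probability at most $\binom{2T}22^{1-h}\le4T^2/2^h$. Hence the acceptance probabilities on yes and no instances differ by at most $8T^2/2^h$. A tester needs a difference of at least $1/3$, so $T\ge2^{h/2}/5$. Finally, $N$ and $n_0$ can be arbitrarily large. ∎

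## 4 Discussion

For the classical domains in Table 1, a poll of polynomial size measures the swap distance of an arbitrary electorate. This is not a consequence of having few forbidden configurations, since $\mathcal T_4$ and $\mathcal T_5$ are defined on triples and need exponentially many comparisons. Nor does the content on three alternatives decide the matter: it equals $2/3$ both for the single peaked domain and for $\mathcal T_4$.

The footrule distance is within a factor of two of the swap distance [6]. Theorem 4 and part 3 of Corollary 1 therefore hold for it as well.

The main open case is value restriction. It contains the peak-pit and medium restricted domains and is contained in $\mathcal T_4$. Theorem 2 does not apply because its dimension is infinite, and the yes instances of Theorem 4 contain Condorcet cycles. It would also be useful to find the best exponents for the classical domains, and to decide whether exponentially many comparisons suffice for $\mathcal F_k$.
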